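\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LTLf}{\ensuremath{\text{LTL}_f}}
\newcommand{\LTLMT}{\ensuremath{\text{LTL}_f^{\mathrm{MT}}}}
\newcommand{\SDWA}{\textsc{Sdwa}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\true}{\mathit{true}}
\newcommand{\last}{\mathit{last}}
\newcommand{\temp}{\mathit{temp}}
\newcommand{\rep}{\pi_{\mathit{rep}}}
\newcommand{\mg}[1]{\lVert #1\rVert}
\renewcommand{\phi}{\varphi}

\title{Deciding Which Long-Distance Data Patterns\\ Have Deterministic Symbolic Automata}
\author{Claude}
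\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faella and Parlato translate {\LTLf} modulo theories (\LTLMT) into deterministic symbolic data-word automata ({\SDWA}s), and from there into constrained Horn clauses. The translation needs every constraint to relate positions at bounded distance. We determine when this restriction can be dropped for \emph{patterns}, which select finitely many positions by lookahead-free {\LTLMT} formulas and relate their data, at any distance, by a constraint. Constraints may use Presburger arithmetic on integer fields and polynomial arithmetic on real fields. We prove that it is decidable whether a Boolean combination of patterns has a deterministic {\SDWA}. If it does, we construct one that only stores a bounded subsequence of its input and gives exact anticipatory verdicts. If it does not, words of length $n$ require $\Omega(n)$ numeric state fields, and no extension of the arithmetic without the independence property yields a deterministic automaton. This gives a decidable characterization of the patterns that can be added as atoms to full {\LTLMT} while preserving the translation. The problem becomes undecidable if the Boolean combinations may also use lookahead or one quantifier alternation.
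\end{abstract}

\section{Introduction}

Linear temporal logic~\cite{Pnueli} and its finite-trace variant {\LTLf}~\cite{DV} describe executions through Boolean propositions. {\LTLf} modulo theories (\LTLMT)~\cite{GGG} replaces the propositions with constraints on data, which may read values a fixed number of steps ahead. Faella and Parlato~\cite{FP} compile every quantifier-free formula of this logic into a deterministic \emph{symbolic data-word automaton} (\SDWA), whose state is a fixed tuple of data values. This one construction reduces satisfiability, model checking, and runtime monitoring to constrained Horn clauses (CHCs) over scalar variables.

Their automaton keeps the last few symbols in a buffer, so it relies on bounded lookahead. Many requirements, however, compare values that are arbitrarily far apart. Suppose that a sensor reports points of the plane, and that no two reports may be at distance greater than $2$. For the maximum norm, an automaton can check this with four numbers. For the Euclidean norm, no deterministic {\SDWA} over real arithmetic can. Can an algorithm tell such cases apart? Two obstacles stand in the way. An {\SDWA} can compute on its state and simulate counter machines, so we must account for every way of encoding the past in a few numbers. Also, no bound on the number of state fields is given in advance.

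We answer the question for Boolean combinations of \emph{patterns}. A pattern asks for positions $i_1<\dots<i_k$ that satisfy given lookahead-free {\LTLMT} formulas and whose data jointly satisfy a constraint. Constraints use Presburger arithmetic on integer fields, and linear or polynomial arithmetic on real fields. We say that such a specification has \emph{finite width} if every word can be replaced by a subsequence of bounded length without affecting any future verdict.

First, we show that finite width is necessary and sufficient for a deterministic {\SDWA} to exist. Thus, whenever some arithmetic summary of the past works, remembering a few input symbols works too. Second, we show that finite width is decidable. For this we extract from any failure of finite width a long sequence of bounded pieces whose consistency can be checked a few pieces at a time. The existence of such sequences is a Ramsey-type question about arithmetic, which we decide using a theorem of P\'or~\cite{Por} and quantifier elimination in valued fields.

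For these specifications and data logics, we prove the following.
\begin{itemize}
\item It is decidable whether a specification has a deterministic {\SDWA}, and one can be constructed when it exists (Theorems~\ref{thm:dichotomy} and~\ref{thm:main}).
\item A deterministic automaton needs either $O(1)$ or $\Theta(n)$ numeric fields on words of length $n$. In the second case no fixed automaton exists even over much richer theories, such as the reals with exponentiation (Theorem~\ref{thm:dichotomy}).
\item It is decidable whether a finite set of patterns can be added as atoms to full {\LTLMT}, with lookahead and arbitrary nesting, so that every formula still has a deterministic {\SDWA} (Theorem~\ref{thm:extension}).
\item For individual specifications, the problem becomes undecidable with lookahead $1$ or with one quantifier alternation (Theorem~\ref{thm:undecidable}).
\end{itemize}
Our characterization concerns deterministic automata, which are the ones that support negation and monitoring in~\cite{FP}. We show that nondeterministic {\SDWA}s are not closed under complement, but we do not decide which specifications they accept.

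\section{Data Words and Symbolic Automata}

In this section we recall the setting of~\cite{FP} and fix the data logics. We write $[n]$ for $\{1,\dots,n\}$.

\paragraph{Data words.}
A \emph{data signature} is a finite set of typed fields. A \emph{symbol} $a$ gives a value $a.\mathit{id}$ to each field $\mathit{id}$, and $\Sigma$ is the set of symbols. A \emph{data word} is a finite sequence $w=w_1\dots w_n\in\Sigma^*$, with prefixes $w_{\le i}$ and suffixes $w_{\ge i}$. For $P\subseteq[n]$, we write $w|P$ for the subsequence of $w$ at the positions in $P$. Words of bounded length are coded as tuples, by giving their length and their symbols.

\paragraph{Arithmetic data logics.}
A data logic $\D$ is \emph{arithmetic} if it consists of:
\begin{itemize}
\item finite sorts, such as Booleans and enumerations;
\item the integers, with constants, addition, order, and congruences;
\item the reals, with rational constants, addition, order, and optionally multiplication.
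\end{itemize}
As in~\cite{FP}, no function or relation mixes different sorts. Such a logic is decidable and has effective quantifier elimination, so we use quantifiers freely when writing constraints. Integer and real fields are called \emph{numeric}. From now on, $\D$ is arithmetic.

\paragraph{Symbolic data-word automata.}
An {\SDWA} over $\D$ has a signature of \emph{state fields}, whose evaluations are its states. Three $\D$-formulas $\psi^0(s)$, $\psi^\Delta(s,a,s')$, and $\psi^F(s)$ define its initial states, transitions, and final states. Acceptance is as for finite automata. The automaton is \emph{deterministic} if it has exactly one initial state, and exactly one successor for every state and symbol. We measure memory by the number of numeric state fields, not by their bit size.

\paragraph{Richer logics.}
A formula $\psi(s,y)$ \emph{shatters} tuples $y_1,\dots,y_N$ if the truth vector $(\psi(s,y_i))_{i\in[N]}$ takes all $2^N$ values as $s$ varies. A structure is \emph{NIP} (it lacks the independence property) if no first-order formula shatters arbitrarily large finite sets. An \emph{NIP extension} of $\D$ is an NIP structure obtained by adding sorts and symbols to $\D$. Adding real exponentiation gives an example~\cite{Wilkie,Simon}. Automata over an extension may use all of its sorts and first-order formulas.

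\begin{lemma}\label{lem:count}
Let $\psi(s,y)$ be a $\D$-formula in which $s$ has $e$ numeric components. For any $y_1,\dots,y_N$, the vector $(\psi(s,y_i))_{i\in[N]}$ takes $O(N^e)$ values, where the constant depends only on $\psi$. In particular, $\D$ is NIP.
\end{lemma}
\begin{proof}
Eliminate quantifiers. Fix the finite components of $s$ and the residues of its integer components for the moduli in $\psi$; there are constantly many choices. The vector is then determined by the signs of $O(N)$ polynomials of bounded degree in $e$ variables. These have $O(N^e)$ sign patterns~\cite{PR}.
\end{proof}

\section{Specifications with Long-Distance Constraints}

\paragraph{Syntax.}
A \emph{test} is a lookahead-free {\LTLMT} formula. It is built from $\D$-constraints on the current symbol with Boolean connectives and the operators $X$ (tomorrow) and $U$ (until). For instance, $\last=\neg X\true$ is a test. A \emph{pattern} of arity $k\ge1$ is an expression
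\[
\pi=\langle\alpha_1,\dots,\alpha_k;\ \theta(x_1,\dots,x_k)\rangle,
\]
where the $\alpha_j$ are tests and $\theta$ is a $\D$-formula on $k$ symbols. A \emph{specification} is a Boolean combination of patterns and tests.

\paragraph{Semantics.}
Tests are interpreted as in~\cite{FP}. A \emph{match} of $\pi$ in $w$ is a tuple of positions $i_1<\dots<i_k$ such that $w_{\ge i_j}\models\alpha_j$ for all $j$, and $\theta(w_{i_1},\dots,w_{i_k})$ holds. We write $w\models\pi$ if a match exists. The set of words satisfying a specification $\phi$ is $\lang(\phi)$. On words of any fixed length, $w\models\phi$ is expressed by a computable $\D$-formula.

\begin{definition}
Two words are \textbf{equivalent} for $\phi$, written $u\equiv u'$, if $uv\models\phi\Leftrightarrow u'v\models\phi$ for all words $v$. The \textbf{width} of $\phi$ is the least $B$ such that every word is equivalent to one of its subsequences of length at most $B$. It is infinite if there is no such $B$.
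\end{definition}

\begin{example}
Consider a heating system with a Boolean field $\mathit{heat}$ and real fields $t$ and $\temp$. After a reading taken with the heating on, the temperature may fall by one degree per hour, plus a total tolerance of one degree:
\[
\neg\langle \mathit{heat},\true;\ x_2.\temp< x_1.\temp-(x_2.t-x_1.t)-1\rangle .
\]
The width is at most $2$. If there is a violating pair, keep it. Otherwise keep the heating position, if any, that maximizes $\temp+t$.
\end{example}

\begin{example}
The sensor requirement of the introduction has width at most $4$ for the maximum norm. For the Euclidean norm, let $u$ list distinct points $p_1,\dots,p_n$ of the unit circle. For small $\varepsilon>0$, the point $-(1+\varepsilon)p_i$ is too far from $p_i$ and from no other $p_j$. Hence no proper subsequence is equivalent to $u$, and the width is infinite.
\end{example}

\begin{example}
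The pattern $\rep=\langle\true,\true;\ x_1.z=x_2.z\rangle$ says that a value of $z$ is repeated. The specification $\neg\rep\wedge\neg\langle\true,\true;\ |x_1.z-x_2.z|>100\rangle$ has width $101$ if $z$ is an integer field, and infinite width if $z$ is real. So the width depends on the sorts, on the constants, and on how the patterns interact.
\end{example}

We can now state the main results.

\begin{theorem}[\textsc{Dichotomy}]\label{thm:dichotomy}
Let $\phi$ be a specification over an arithmetic data logic $\D$.
\begin{enumerate}
\item[(a)] If $\phi$ has finite width, one can compute a deterministic {\SDWA} over $\D$ for $\lang(\phi)$ whose state is a subsequence of bounded length of the input read so far.
\item[(b)] If $\phi$ has infinite width, no deterministic {\SDWA} over an NIP extension of $\D$ accepts $\lang(\phi)$. Moreover, any deterministic {\SDWA} over $\D$ that agrees with $\phi$ on all words of length at most $n$ has $\Omega(n)$ numeric state fields, with a constant depending only on $\phi$.
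\end{enumerate}
\end{theorem}

The bound in (b) is tight, since $O(n)$ fields can hold the whole word.

\begin{theorem}[\textsc{Decidability}]\label{thm:main}
Given a specification $\phi$ over an arithmetic data logic $\D$, it is decidable whether some deterministic {\SDWA} over $\D$ accepts $\lang(\phi)$.
\end{theorem}

\section{The Automaton for Finite Width}\label{sec:construction}

Fix a specification $\phi$. Let $\kappa$ be the sum of the arities of its patterns, and let $k\ge1$ bound each arity. Deleting symbols from a word can change the outcome of tests at the remaining positions. We first identify deletions that do not, and then build the automaton.

\subsection{Faithful Subsequences}

A test is an {\LTLf} formula over finitely many constraints on single symbols, so it defines a regular language over their truth values~\cite{DV}. We can therefore compute a finite monoid $M$ and a morphism $h:\Sigma^*\to M$ such that $h(w)$ determines which tests of $\phi$ hold on $w$, and $h$ is $\D$-definable on symbols.

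The \emph{profile} of $w$ consists of $h(w)$ and the set of patterns of $\phi$ that have a match in $w$. It determines whether $w\models\phi$. A \emph{support} of $w$ is a set of at most $\kappa$ positions that contains a match of each pattern in the profile. Every word has a support.

A set $P$ of positions is \emph{faithful} in $w$ if $h(w|P)=h(w)$ and, for each $p\in P$, the suffixes of $w|P$ and of $w$ starting at $p$ have the same image under $h$. The following facts are immediate.
\begin{enumerate}
\item[(F1)] If $P$ is faithful in $w$, a tuple of positions in $P$ is a match in $w|P$ iff it is a match in $w$. If $P$ also contains a support, then $w|P$ and $w$ have the same profile.
\item[(F2)] A faithful set in $u$ and a faithful set in $v$ together form a faithful set in $uv$.
\item[(F3)] If $P\subseteq P'$ are both faithful in $w$, then $P$ is faithful in $w|P'$.
\end{enumerate}

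A union of faithful sets need not be faithful. The next lemma provides small sets that can be combined freely. Put $c=2^{|M|}$ and $\ell=c(2\kappa+2)$.

\begin{lemma}\label{lem:closure}
For every word $w$ there are sets of positions $C_0$ and $C_p\ni p$, for $p\in[|w|]$, each of size at most $c$, such that $\cl(W)=C_0\cup\bigcup_{p\in W}C_p$ is faithful in $w$ for every $W\subseteq[|w|]$.
\end{lemma}
\begin{proof}
Let $n=|w|$, $m_p=h(w_{\ge p})$, and $m_{n+1}=1$. Regard position $p$ as an edge from $m_p$ to $m_{p+1}$, so that $w$ is a walk from $m_1$ to $m_{n+1}$. If the edges in $P$, taken in order, form a walk with the same endpoints, then $P$ is faithful. This follows from $m_p=h(w_p)m_{p+1}$, by induction from right to left.

We show that a walk with at most $\mu$ distinct interior vertices has sets $C_0$ and $C_p\ni p$ of size at most $2^\mu$ such that every $\cl(W)$ is a walk with the same endpoints. If there is no interior vertex, there is at most one edge, and we let each set be the whole walk. Otherwise choose an interior vertex and cut at all its interior occurrences. This gives walks $\omega_0,\dots,\omega_r$ with at most $\mu-1$ interior vertices each, and $\omega_1,\dots,\omega_{r-1}$ are closed. Using the sets given by induction, put
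\[
C_0=C_0(\omega_0)\cup C_0(\omega_r),\qquad C_p=C_0(\omega_j)\cup C_p(\omega_j)\quad\text{for $p$ in $\omega_j$}.
\]
Then $\cl(W)$ omits some of the closed walks $\omega_1,\dots,\omega_{r-1}$, and meets every other $\omega_j$ in a walk with the endpoints of $\omega_j$.
\end{proof}

\begin{lemma}\label{lem:short}
For all words $u,u',v$ there is a word $v'$ of length at most $\ell$ such that $uv'$ has the profile of $uv$, and $u'v'$ has the profile of $u'v$.
\end{lemma}
\begin{proof}
Choose supports of $uv$ and $u'v$, and let $W$ be the set of their positions that lie in $v$. Apply Lemma~\ref{lem:closure} to $v$ and take $v'=v|\cl(W)$. Its length is at most $c(2\kappa+1)$, and the claim follows from (F1) and (F2).
\end{proof}

\subsection{Building the \SDWA}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(a)]
By Lemma~\ref{lem:short}, continuations of length at most $\ell$ suffice to test equivalence. So, on words of bounded length, $\equiv$ is defined by a computable $\D$-formula. For $B=0,1,2,\dots$ we decide the sentence ``every word of length $B+1$ is equivalent to a proper subsequence of itself''. Since the width is finite, we find a $B$ for which it holds.

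The states of the automaton are the words of length at most $B$, and the initial state is the empty word. From $s$, on reading $a$, it moves to $sa$ if $|sa|\le B$. Otherwise it moves to the first proper subsequence of $sa$ that is equivalent to $sa$, in a fixed order on the subsets of $[B+1]$. A state $s$ is final if $s\models\phi$. All of this is $\D$-definable and deterministic. Since $u\equiv s$ implies $ua\equiv sa$, the state is always equivalent to the input read so far. Hence the automaton accepts $\lang(\phi)$.
\end{proof}

\section{Lower Bounds and Decidability}

In this section we turn infinite width into a combinatorial object, which yields both the lower bounds and the decision procedure.

\subsection{Independent Systems}

A \emph{timed word} is a finite partial function from $\Z$ to $\Sigma$. We read it as a data word in increasing order of timestamps, and identify its positions with the timestamps. Timestamps are auxiliary: they only say how to interleave several words.

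\begin{definition}
An \textbf{independent system} of size $n$ is a sequence of triples $(A_i^0,A_i^1,v_i)$, $i\in[n]$, of two timed words and a data word, each of length at most $\ell$. For every $I\subseteq[n]$ with $|I|\le k+1$, every $\sigma:I\to\{0,1\}$, and every $i\in I$, we require:
\begin{enumerate}
\item[(S1)] $A_i^1v_i\models\phi$ and $A_i^0v_i\not\models\phi$;
\item[(S2)] $U_\sigma=\bigcup_{j\in I}A_j^{\sigma(j)}$ is a timed word, in which $A_i^{\sigma(i)}$ is faithful;
\item[(S3)] $U_\sigma v_i$ and $A_i^{\sigma(i)}v_i$ have the same profile.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:systems}
If $\phi$ has infinite width, it has independent systems of every size.
\end{lemma}
\begin{proof}
There are arbitrarily long words that are equivalent to none of their proper subsequences. Let $u$ be one. Apply Lemma~\ref{lem:closure} to $u$ and write $u[S]$ for $u|\cl(S)$. Let $W$ be an inclusion-minimal set such that $\cl(W)$ contains every position. Then $|W|\ge|u|/c-1$.

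Let $p\in W$. By minimality, $u[W\setminus\{p\}]$ is a proper subsequence of $u$. By Lemma~\ref{lem:short}, there is a word $v_p$ of length at most $\ell$ such that exactly one of $uv_p$ and $u[W\setminus\{p\}]\,v_p$ satisfies $\phi$. Choose a support of each of these two words. There is a set $W_p\subseteq W\setminus\{p\}$ of size at most $2\kappa$ such that $\cl(W_p\cup\{p\})$ contains the positions of $u$ in the first support, and $\cl(W_p)$ contains those in the second. By (F1)--(F3), whenever $W_p\subseteq S\subseteq W$,
\begin{equation}\label{eq:switch}
u[S]\,v_p\ \text{ has the profile of }\
\begin{cases}uv_p&\text{if }p\in S,\\ u[W\setminus\{p\}]\,v_p&\text{if }p\notin S.\end{cases}
\end{equation}

Join each $p\in W$ to the elements of $W_p$. Every subgraph of this graph has average degree at most $4\kappa$, so the graph is $(4\kappa+1)$-colorable. Let $J$ be a largest color class. Then $|J|\ge|W|/(4\kappa+1)$, and $J\cap W_p=\emptyset$ for all $p\in J$.

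For $p\in J$, put $A_p^0=u[W_p]$ and $A_p^1=u[W_p\cup\{p\}]$, with the positions in $u$ as timestamps. These words have length at most $\ell$. For $I\subseteq J$ and $\sigma:I\to\{0,1\}$ we have $U_\sigma=u[S]$, where $S=\sigma^{-1}(1)\cup\bigcup_{p\in I}W_p$. An element $p\in I$ belongs to $S$ iff $\sigma(p)=1$. Thus (S3) follows from~\eqref{eq:switch}, and (S2) from (F3). By~\eqref{eq:switch} again, exactly one of $A_p^0v_p$ and $A_p^1v_p$ satisfies $\phi$. Exchanging $A_p^0$ and $A_p^1$ where necessary gives (S1). Finally, $|J|$ tends to infinity with $|u|$, and a subsequence of an independent system is an independent system.
\end{proof}

The definition only looks at $k+1$ triples at a time. This is enough to control all unions.

\begin{lemma}\label{lem:global}
In an independent system, let $I$ be any nonempty set of indices and $\sigma:I\to\{0,1\}$. Then $U_\sigma$ is a timed word, and for all $i\in I$ we have $U_\sigma v_i\models\phi$ iff $\sigma(i)=1$.
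\end{lemma}
\begin{proof}
Call the words $A_j^{\sigma(j)}$, $j\in I$, the \emph{pieces}. Since $k+1\ge2$, condition (S2) applies to any two pieces. Hence $U_\sigma$ is a function, and all pieces have the same image under $h$. For a timestamp $t$ of $U_\sigma$, let $m(t)$ be the image of the suffix from $t$ of a piece containing $t$. By (S2), it does not depend on the piece.

If $t<t'$ are consecutive in $U_\sigma$, they are consecutive in the union of a piece containing $t$ and a piece containing $t'$. So $m(t)=h(U_\sigma(t))\,m(t')$. If $t$ is last, then $m(t)=h(U_\sigma(t))$. Therefore $m(t)$ is the image of the suffix of $U_\sigma$ from $t$. Considering the first timestamp shows that $h(U_\sigma)$ is the common image of the pieces; this is trivial if $U_\sigma$ is empty. The same reasoning applies to the restriction $\sigma'$ of $\sigma$ to any nonempty subset of $I$. Hence every such $U_{\sigma'}$ is faithful in $U_\sigma$.

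Let $i\in I$. By (F1) and (F2), a pattern with a match in $A_i^{\sigma(i)}v_i$ has one in $U_\sigma v_i$. Conversely, a match in $U_\sigma v_i$ uses at most $k$ positions. It is thus a match in some $U_{\sigma'}v_i$, where the domain of $\sigma'$ contains $i$ and has at most $k+1$ elements. By (S3), the pattern has a match in $A_i^{\sigma(i)}v_i$. So $U_\sigma v_i$ and $A_i^{\sigma(i)}v_i$ have the same profile, and (S1) concludes the proof.
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(b)]
By Lemma~\ref{lem:systems}, there are independent systems of every size. We use only this fact. For a deterministic {\SDWA} $\aut$, let $\psi_\aut(s,v)$ be the first-order formula saying that $\aut$ accepts from state $s$ the word $v$, of length at most $\ell$.

Suppose that $\aut$ accepts $\lang(\phi)$, and take a system of size $N$. By Lemma~\ref{lem:global}, the states reached on the words $U_\sigma$, for $\sigma:[N]\to\{0,1\}$, show that $\psi_\aut$ shatters $v_1,\dots,v_N$. Since $N$ is arbitrary, the logic of $\aut$ is not NIP.

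Now let $\aut$ be over $\D$, have $e$ numeric fields, and agree with $\phi$ up to length $n\ge3\ell$. Put $m=\lfloor n/\ell\rfloor-1$. In a system of size $N$, for $I=\{i_1<\dots<i_m\}$, let
\[
U_I=\bigcup_{j\in[m]}A_{i_j}^{\,j\bmod 2},\qquad f_I(i)=1\iff U_Iv_i\models\phi\quad(i\in[N]).
\]
The words $U_Iv_i$ have length at most $n$. So Lemma~\ref{lem:count}, applied to $\psi_\aut$, shows that there are $O(N^e)$ different Boolean functions $f_I$.

By Lemma~\ref{lem:global}, $f_I(i_j)=j\bmod2$. By Ramsey's theorem, applied to a much larger system, we may also assume that for $i\notin I$ the value $f_I(i)$ depends only on the number of elements of $I$ below $i$. Consider the sets $I$ of even numbers smaller than $N$. Each splits $[N]$ into $m$ singletons and $m+1$ nonempty gaps, and the values of $f_I$ on these $2m+1$ regions do not depend on $I$. Call $j$ \emph{visible} if the value at $i_j$ differs from the value on an adjacent gap. Since the values at $i_j$ and $i_{j+1}$ differ, one of $j$ and $j+1$ is visible. The places where $f_I$ changes value determine $i_j$ for every visible $j$. Hence, as $N$ grows, there are $\Omega(N^{\lfloor m/2\rfloor})$ different functions $f_I$. It follows that $e\ge\lfloor m/2\rfloor$.
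\end{proof}

\subsection{The Decision Procedure}

Let $\Phi(x_1,\dots,x_r)$ be a formula, where $r\ge2$ and the $x_j$ are tuples of the same type. A \emph{$\Phi$-sequence} is a sequence $a_1,a_2,\dots$ such that $\Phi(a_{i_1},\dots,a_{i_r})$ holds whenever $i_1<\dots<i_r$. We call $\Phi$ \emph{unbounded} if there are $\Phi$-sequences of every finite length. Bukh and Matou\v sek~\cite{BM} decide this property when each $x_j$ is a single real number. We need it for tuples, and give a proof in the Appendix.

\begin{lemma}\label{lem:unbounded}
It is decidable whether a given $\D$-formula is unbounded.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\phi$ has independent systems of every size, the proof of Theorem~\ref{thm:dichotomy}(b) shows that it has no deterministic {\SDWA} over $\D$. Otherwise it has finite width by Lemma~\ref{lem:systems}, and a deterministic {\SDWA} by Theorem~\ref{thm:dichotomy}(a).

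Code a triple $(A^0,A^1,v)$ by a tuple of fixed type. Since all words in (S1)--(S3) have bounded length, we can compute a $\D$-formula $\Phi(x_1,\dots,x_{k+1})$ stating that its arguments code an independent system of size $k+1$. The $\Phi$-sequences of length $n\ge k+1$ are exactly the codes of independent systems of size $n$. So $\phi$ has a deterministic {\SDWA} iff $\Phi$ is not unbounded, which is decidable by Lemma~\ref{lem:unbounded}.
\end{proof}

\section{Applications}

\subsection{Extending \LTLMT}

For a finite set $\Pi$ of patterns, let $\LTLMT[\Pi]$ be the logic of~\cite{FP} over $\D$, with lookahead, extended by an atom $\mathit{end}(\pi)$ for each $\pi\in\Pi$. The atom holds at position $i$ of $w$ if the prefix $w_{\le i}$ has a match of $\pi$ ending at $i$. Formulas are evaluated on $w$ annotated with one Boolean field for each new atom. For example, $\neg\mathit{end}(\langle\true,\true;\,x_1.\temp\ge x_2.\temp\rangle)$ says that the current temperature is a record.

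Let $\pi^\bullet$ be $\pi$ with $\last$ conjoined to its final test. Then $\mathit{end}(\pi)$ holds at $i$ iff $w_{\le i}\models\pi^\bullet$.

\begin{theorem}\label{thm:extension}
Every formula of $\LTLMT[\Pi]$ has an equivalent deterministic {\SDWA} over $\D$ iff $\pi^\bullet$ has finite width for all $\pi\in\Pi$. This condition is decidable, and when it holds the automata are computable.
\end{theorem}
\begin{proof}
The formula $F(\last\wedge\mathit{end}(\pi))$ defines $\lang(\pi^\bullet)$, so the condition is necessary by Theorem~\ref{thm:dichotomy}(b). Conversely, run the automata of Theorem~\ref{thm:dichotomy}(a) for all $\pi^\bullet$ in parallel. After each symbol, their acceptance bits give the values of the new Boolean fields. Feed the annotated symbol to the deterministic {\SDWA} that~\cite{FP} constructs for the formula. The composition is a deterministic {\SDWA}. Decidability follows from Theorems~\ref{thm:dichotomy} and~\ref{thm:main}.
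\end{proof}

The reductions of satisfiability, model checking, and monitoring to CHCs in~\cite{FP} need only a deterministic {\SDWA}. They therefore apply to all these extensions.

\subsection{Runtime Monitoring}

An anticipatory monitor reports whether the trace read so far satisfies $\phi$, and whether this verdict is \emph{permanent}, that is, shared by all continuations. The monitor of~\cite{FP} calls a CHC solver at each step, and the call may diverge. For our specifications no such call is needed.

\begin{theorem}
If a specification $\phi$ has finite width, its four anticipatory verdicts are given by computable quantifier-free formulas on the state of the automaton of Theorem~\ref{thm:dichotomy}(a).
\end{theorem}
\begin{proof}
The state $s$ is equivalent to the trace, so it has the same verdict. By Lemma~\ref{lem:short}, the verdict is permanent iff $sv\models\phi\Leftrightarrow s\models\phi$ for all $v$ of length at most $\ell$. Eliminate the quantifiers on $v$.
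\end{proof}

Over the reals, we can also minimize the memory of the monitor.

\begin{theorem}
Let $\phi$ be a specification of finite width on a signature with only finite and real fields. Among the deterministic {\SDWA}s over $\D$ for $\lang(\phi)$ with only finite and real state fields, one with the fewest real fields is computable.
\end{theorem}
\begin{proof}
We use definable choice, dimension, and cell decomposition~\cite{vdD}, which are effective for linear and polynomial real arithmetic. Let $B$ bound the width. Choose a definable set $Z$ of words of length at most $B$ with exactly one word in each class of $\equiv$, and let $e=\dim Z$. A deterministic automaton for $\lang(\phi)$ sends distinct words of $Z$ to distinct states, by a definable map. Definable injections preserve dimension, so it has at least $e$ real fields. Conversely, each cell of $Z$ projects injectively onto at most $e$ coordinates. We can thus store an element of $Z$ as a cell name and $e$ reals, and let the successor of $s$ on $a$ be the element of $Z$ equivalent to $sa$.
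\end{proof}

\section{Limits of the Characterization}

A \emph{response constraint} states that every position $i$ satisfying a test is followed by a position $j>i$ with $\theta(w_i,w_j)$. It has one quantifier alternation.

\begin{theorem}\label{thm:undecidable}
The problem of Theorem~\ref{thm:main} becomes undecidable, already for linear integer constraints, if tests may have lookahead $1$, or if one response constraint may be conjoined to the specification.
\end{theorem}
\begin{proof}
Take a deterministic two-counter machine~\cite{Minsky} in which a halting configuration is its own successor. A symbol consists of a configuration and an integer $z$. Let $\gamma$ say that the first configuration is initial, together with one of the following conditions. With lookahead, consecutive configurations are related by a step and the last one is halting. With a response constraint, every non-halting configuration is followed somewhere later by its successor. Put $\phi=\gamma\wedge\rep$.

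If the machine does not halt, then $\lang(\phi)$ is empty and has a deterministic {\SDWA}. Suppose it halts. For $S\subseteq[N]$, let $u_S$ list the run, with distinct negative values of $z$, followed by one copy of the halting configuration for each value $z\in S$. Let $v_i$ be the halting configuration with $z=i$. Then $u_Sv_i\models\phi$ iff $i\in S$. A deterministic {\SDWA} would give a formula shattering $v_1,\dots,v_N$ for every $N$, contrary to Lemma~\ref{lem:count}.
\end{proof}

Determinism is also essential to Theorem~\ref{thm:dichotomy}. A nondeterministic {\SDWA} accepts $\lang(\rep)$ by guessing the repeated value, although $\rep$ has infinite width. Its negation behaves differently.

\begin{theorem}
For a real field $z$, no {\SDWA} over $\D$ accepts $\lang(\neg\rep)$. Hence {\SDWA}s over $\D$ are not closed under complement.
\end{theorem}
\begin{proof}
Suppose that one does, with $e$ numeric fields, and put $m=e+1$. For a state $s$, let $Y_s$ be the set of values that occur in some word of length $m$ leading to $s$. This family is definable, so each $Y_s$ is a union of at most $C$ intervals, for a constant $C$. For an $m$-element set $I\subseteq[N]$, list the values $2i$ and then the values $2i+1$, for $i\in I$. Let $s$ be the middle state of an accepting run on this word. For all $i\in I$ we have $2i\in Y_s$. Also $2i+1\notin Y_s$, since otherwise a word with a repetition would be accepted. A given set $Y_s\cap[2N+1]$ has these two properties for at most $C$ values of $i$, and so arises from at most $2^C$ sets $I$. There are thus $\Omega(N^{e+1})$ such sets, contrary to Lemma~\ref{lem:count}.
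\end{proof}

\section{Related Work}

\paragraph{Data-aware logics and monitors.}
Decidable fragments of {\LTLMT} and solvable cases of its monitoring problem are given in~\cite{GGGW,FMPW,GMW}. In these logics, constraints relate positions at bounded distance. Comparisons at any distance are available with the freeze quantifier~\cite{DL} and in first-order monitoring~\cite{DLT,BKV}, where monitors may grow with the trace. Bauer et al.~\cite{BKV} call a monitor that does not grow \emph{trace-length independent}. Syntactic conditions sufficient for constant memory are known in stream monitoring, for instance under measurement noise~\cite{FFKK}. We know of no earlier decision procedure for the existence of a monitor with finitely many numeric fields for patterns with arbitrary linear constraints, or with polynomial ones.

\paragraph{Stream queries.}
The closest earlier result is that of Arasu et al.~\cite{ABBMW}, who decide whether a conjunctive stream query with comparisons and optional aggregation can be evaluated in bounded memory, and obtain a linear lower bound otherwise. Schiff and \"Oz\c cep~\cite{SO} give criteria for streams with timestamps. Their notion of memory differs from ours, since our automata store unbounded numbers and compute on them. Gurevich et al.~\cite{GLV} study bounded-memory stream queries over arbitrary background structures.

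\paragraph{Register automata and breadth.}
Repeated values give the classical counterexample to complementation for register automata~\cite{KF}. For equality and order, Benedikt et al.~\cite{BLP} characterize deterministic register automata by the input values that must be remembered. Those automata can only store input values, whereas for {\SDWA}s we have to prove that storing is enough. Width generalizes the \emph{breadth} of a family of sets, whose relation to the independence property is discussed in~\cite{ADHMS}. Lemma~\ref{lem:closure} uses the induction of McNaughton and Yamada~\cite{MY}; a similar use of bounded closures in runs appears in~\cite{BST}.

\paragraph{Ramsey-type problems in arithmetic.}
The real case of Lemma~\ref{lem:unbounded} is the problem posed by Bukh and Matou\v sek~\cite{BM}, who solve it in dimension one and for conjunctions of equations. Our proof follows their plan, which goes back to Rosenthal, of passing to rapidly growing sequences and reading signs from dominant terms. For tuples it relies on P\'or's theorem~\cite{Por}. Ramsey quantifiers in linear arithmetic~\cite{BGLZ} concern infinite cliques of binary relations, a different property from the existence of arbitrarily long finite sequences.

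\section{Conclusions}

For Boolean combinations of patterns over arithmetic data logics, the existence of a deterministic symbolic automaton is decidable. Either a bounded selection of input symbols is an exact summary of the past, or no such automaton improves on storing the whole trace by more than a constant factor. The same criterion determines which patterns can be added as atoms to {\LTLMT} without losing its translation into deterministic {\SDWA}s.

\paragraph{Future work.}
Our procedure runs two searches in parallel, and we give no complexity bound for it. It also remains open whether one can decide which specifications have a nondeterministic {\SDWA}, which would be enough to reduce their satisfiability, together with {\LTLMT} formulas, to CHCs.

\appendix

\section{Proof of Lemma~\ref{lem:unbounded}}

Notation in this appendix is local, and $k\ge2$ is the number of arguments of $\Phi$. Code the finite sorts by bounded integers. After quantifier elimination, $\Phi$ is a disjunction of formulas $\Phi_\Z\wedge\Phi_\R$, whose two conjuncts involve only integer and only real variables. By Ramsey's theorem, a disjunction is unbounded iff one of its disjuncts is. A formula $\Phi_\Z\wedge\Phi_\R$ is unbounded iff both conjuncts are. So we may treat each sort separately. We reduce the reals to the integers, and the integers to a pure order.

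Let $\K$ be a sufficiently saturated elementary extension of $(\R,+,\cdot,<,\Z)$, with a constant for every real. An element of $\K$ is \emph{finite} if its absolute value is below some natural number, and \emph{infinitesimal} if its absolute value is below every positive real. A finite element is infinitesimally close to a unique real, its \emph{standard part}. Nonzero $x,y$ have the same \emph{magnitude} if $x/y$ and $y/x$ are finite. The magnitudes $\mg{x}$ form a nontrivial divisible ordered abelian group $\Gamma$, where $\mg{xy}=\mg{x}+\mg{y}$, and $\mg{x}<\mg{y}$ iff $x/y$ is infinitesimal. If one term of a sum has larger magnitude than all the others, it determines the sign and the magnitude of the sum.

\subsection{Pure Order}

Let $\Psi$ be a Boolean combination of comparisons between the coordinates of $k$ tuples of $m$ positive integers. Call a sequence of tuples $\rho_i$ \emph{uniform} if the comparison between $\rho_{i,r}$ and $\rho_{j,s}$ depends only on $r$, $s$, and the comparison between $i$ and $j$. If $\Psi$ is unbounded, Ramsey's theorem gives a uniform $\Psi$-sequence of length $\max(k,3)$. Conversely, the comparison rule of such a sequence defines a total preorder on $[n]\times[m]$ for every $n$, because transitivity involves at most three indices. The ranks in this preorder form a $\Psi$-sequence of length $n$. Hence it is decidable whether $\Psi$ is unbounded.

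\subsection{The Integers}

Let $\Phi$ be quantifier-free, on tuples in $\Z^d$. We may assume that its atoms are congruences with a common modulus $\Delta$, and inequalities $L>0$ with
\[
L(x_1,\dots,x_k)=\lambda_1(x_1)+\dots+\lambda_k(x_k)+\lambda_0,
\]
where $\lambda_1,\dots,\lambda_k$ are integer linear forms and $\lambda_0\in\Z$.

A \emph{template} $w$ consists of vectors $w_0\in\Z^d$ and $w_1,\dots,w_m\in(\Delta\Z)^d$. It associates with a tuple $\rho$ of $m$ positive integers the vector $a(\rho)=w_0+\sum_rT^{\rho_r}w_r$, where $T$ is an integer parameter. Each value $L(a(\rho_1),\dots,a(\rho_k))$ is a polynomial in $T$. Its constant term is $L(w_0,\dots,w_0)$, and its other coefficients are the sums
\begin{equation}\label{eq:groups}
\sum_{(j,r)\in G}\lambda_j(w_r),
\end{equation}
where $G\subseteq[k]\times[m]$ is a class of pairs with the same exponent $\rho_{j,r}$. Also, $a(\rho)\equiv w_0\pmod\Delta$. So the truth of $\Phi(a(\rho_1),\dots,a(\rho_k))$ for large $T$ is expressed by a computable order formula $\Psi_w(\rho_1,\dots,\rho_k)$.

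\begin{lemma}\label{lem:template}
$\Phi$ is unbounded iff $\Psi_w$ is unbounded for some template $w$.
\end{lemma}
\begin{proof}
A finite $\Psi_w$-sequence gives a $\Phi$-sequence of the same length, by taking $T$ large.

Conversely, let $\Phi$ be unbounded. By Ramsey's theorem and saturation, there is a $\Phi$-sequence $(a_i)_{i\in\Q}$ of tuples of integers of $\K$ that is \emph{indiscernible}: all increasing tuples of its members satisfy the same formulas with real parameters. Note that having the same magnitude is witnessed by a formula $1/n\le|x/y|\le n$, so indiscernibility applies to it.

\emph{Step 1: choosing coordinates.}
For any $x\in\K^d$, there is a basis of $\R^d$ in which the nonzero coordinates of $x$ have different magnitudes. Indeed, take a coordinate of largest magnitude, subtract real multiples of it from the others to make their magnitudes smaller, and repeat on the others. Choose such a basis for $a_1-a_0$. By indiscernibility it works for all $a_j-a_i$ with $i<j$.

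Each coordinate $(y_i)$ of $(a_i)$ in this basis is constant or strictly monotone. In the second case, put $R_{ijl}=(y_l-y_j)/(y_j-y_i)$ for $i<j<l$. Either all these ratios are infinite, or all are finite with the same standard part $s$. The identity $R_{124}=R_{123}+R_{123}R_{234}$ then gives $s=s+s^2$, so $s=0$. From now on we consider only indices $i\in(0,1)$. Put $e_i=y_i-y_0$ if the ratios are infinite, and $e_i=y_i-y_1$ if they are infinitesimal. Then $\mg{e_i}$ is strictly increasing in the first case and strictly decreasing in the second. Thus $a_i$ is a constant vector plus a sum of terms $e_{i,r}w_r$, with real basis vectors $w_r$. Write the constant vector, as above, as a combination of real vectors with nonzero coefficients $c_s$ of different magnitudes. The $c_s$ are definable from $a_0$ and $a_1$.

\emph{Step 2: all the $e_{i,r}$ and $c_s$ have different magnitudes.}
If $e_{i,r}$ had the magnitude of some $c_s$, or of some $e_{j,s}$ with $j\ne i$, this would remain true after moving $i$ slightly. That contradicts strict monotonicity. Now consider $e_{i,r}$ and $e_{i,s}$ with $r\ne s$. If their magnitudes vary in the same direction, they are two coordinates of $a_i-a_0$ or of $a_i-a_1$, and the choice of basis separates them. If they vary in opposite directions, they cannot agree for all $i$, and so agree for none.

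Each family $(e_{i,r})_i$ has constant sign, and is either always finite or always infinite. Absorbing signs into the vectors and collecting the finite terms, we obtain
\[
a_i=\sum_{r\in[m]}t_{i,r}\,w_r+(\text{a finite vector}),\qquad w_r\in\R^d .
\]
The $t_{i,r}$ are positive and infinite, any two are equal or of different magnitudes, and their order is uniform.

\emph{Step 3: the template.}
Evaluate an $L$ on an increasing tuple of the $a_i$, and group equal $t_{i,r}$. The coefficients are sums of the form~\eqref{eq:groups}. If one is nonzero, the nonzero coefficient with the largest $t_{i,r}$ gives the sign of $L$. Otherwise the value of $L$ is finite, hence an ordinary integer $z_L$, and it is the same for all increasing tuples. Moving one index shows that each $\lambda_j(a_i)$ is independent of $i$. So $L(a_i,\dots,a_i)=z_L$ in this case. By elementarity, some $w_0\in\Z^d$ satisfies $L(w_0,\dots,w_0)=z_L$ for all these $L$ and has the common residue of the $a_i$ modulo $\Delta$.

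The sums~\eqref{eq:groups} are finitely many integer linear forms in $w_1,\dots,w_m$. We can therefore replace these vectors by rational ones, and then by vectors in $(\Delta\Z)^d$, without changing the sign of any sum. For the resulting template, the ranks of the $t_{i,r}$, taken over any $n$ indices $i$, form a $\Psi_w$-sequence of length $n$.
\end{proof}

To decide whether $\Phi$ is unbounded, search in parallel for a template $w$ with $\Psi_w$ unbounded, and for a length $n$ with no $\Phi$-sequence. Each candidate can be checked, and by Lemma~\ref{lem:template} exactly one search succeeds.

\subsection{The Reals}

We use two known results. The first is due to Cherlin and Dickmann~\cite{CD}; see also~\cite[Section~3.6]{ADH}. The theory of real closed fields with a nontrivial convex valuation eliminates quantifiers in the language of ordered rings with the relation $\mg{x}\le\mg{y}$, where $0$ has the least magnitude. The theory is recursively axiomatized, so the elimination is effective, and $\K$ is a model. We call formulas in this language \emph{valued formulas}.

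The second is due to P\'or~\cite[Theorem~1.3]{Por}. Let $q>1$, $m\ge2$, and $n$ be given. Every sufficiently long sequence in $\R^m$, any $m$ members of which are linearly independent, has a subsequence of length $n$ whose image $b_1,\dots,b_n$ under some invertible linear map has the following property. All coordinates $b_{i,r}$ are positive, and for $r\ne s$, one of the sequences $(b_{i,r}/b_{i,s})_i$ and $(b_{i,s}/b_{i,r})_i$ grows by a factor greater than $q$ at every step.

A \emph{homogeneous formula} is a Boolean combination of linear inequalities with integer coefficients and no constant terms. It is satisfiable in $\Gamma$ iff it is satisfiable in $\Q$, since the theory of nontrivial divisible ordered abelian groups is complete. By scaling, this holds iff it is satisfiable in $\Z$. Hence the preceding subsection decides whether a homogeneous formula is unbounded over $\Gamma$. For a tuple $y$, let $\mg{y}$ be the tuple of magnitudes, with the dummy value $0\in\Gamma$ at zero entries.

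\begin{lemma}\label{lem:tropical}
Let $\chi(y,z)$ be a valued formula whose truth in $\K$, for tuples $y$ with positive entries, depends only on $\mg{y}$ and $z$. One can compute a tuple $c(z)$ of integer polynomials and, for each sign vector $\sigma$, a homogeneous formula $\chi_\sigma$, such that
\[
\chi(y,z)\iff\chi_\sigma(\mg{y},\mg{c(z)})
\]
whenever $y$ is positive and $c(z)$ has sign vector $\sigma$. The tuple $c$ can be required to include any given integer polynomials.
\end{lemma}
\begin{proof}
After quantifier elimination, $\chi$ depends only on the signs and relative magnitudes of finitely many polynomials $P=\sum_\alpha c_{P,\alpha}(z)\,y^\alpha$. Let $c$ list the $c_{P,\alpha}$ and the given polynomials. Choose a vector $f$ of positive integers such that the products $f\cdot\alpha$ are distinct for the exponent vectors $\alpha$ that occur. For a real $T>0$, replacing each $y_j$ by $T^{f_j}y_j$ changes neither $\mg{y}$ nor the truth of $\chi$.

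Fix $y$ and $z$. Among the nonzero terms of $P$ of largest magnitude, take the one with the largest $f\cdot\alpha$. Since the ratios between these terms are finite, it gives the sign and the magnitude of $P$ after the replacement, for all sufficiently large real $T$. If there is no nonzero term, then $P=0$. Given $\sigma$, the choice of these terms and the comparisons between them are homogeneous conditions on the values $\mg{c_{P,\alpha}(z)}+\alpha\cdot\mg{y}$.
\end{proof}

Now let $\Phi$ be a Boolean combination of sign conditions on integer polynomials $P(x_1,\dots,x_k)$, with $x_j\in\R^d$. Let $\mu(x)\in\R^N$ list all monomials in $x$ up to the largest degree in $\Phi$, including $1$. Each $P$ is a multilinear form in $\mu(x_1),\dots,\mu(x_k)$. Let $m\le N$, and let $g$ be an $N\times m$ matrix of variables. If $\mu(x_j)=g\,b_j$ for all $j$, then
\begin{equation}\label{eq:expand}
P(x_1,\dots,x_k)=\sum_{r\in[m]^k}c_{P,r}(g)\;b_{1,r_1}\cdots b_{k,r_k},
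\end{equation}
where the $c_{P,r}$ are computable integer polynomials. We define three homogeneous formulas for each $m$ and each sign vector $\sigma$.
\begin{itemize}
\item Apply Lemma~\ref{lem:tropical} to the formula $\exists b\,\exists x\,(b>0\wedge\mg{b}=\mg{y}\wedge gb=\mu(x))$, with $z=g$, and include all $c_{P,r}$ in $c$. This gives formulas $\chi_\sigma(\beta,\gamma)$.
\item Apply it again, with $z$ empty, to the formula in $y$ saying that some $g$ has $\mathrm{sign}\,c(g)=\sigma$ and $\mg{c(g)}=\mg{y}$. The resulting coefficients are integers, whose signs and magnitudes are known. We obtain a formula $\eta_\sigma(\gamma)$ defining the possible values of $\mg{c(g)}$ for this $\sigma$.
\item Let $\delta_\sigma(\beta_1,\dots,\beta_k,\gamma)$ say the following. In each sum~\eqref{eq:expand}, the terms that are nonzero according to $\sigma$ have different magnitudes $\gamma_{P,r}+\beta_{1,r_1}+\dots+\beta_{k,r_k}$. Moreover, $\Phi$ is true if each $P$ is given the sign of its term of largest magnitude, or zero if it has no nonzero term.
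\end{itemize}
Finally, let $\Theta_{m,\sigma}\big((\beta_1,\gamma_1),\dots,(\beta_k,\gamma_k)\big)$ be
\[
\eta_\sigma(\gamma_1)\ \wedge\ \delta_\sigma(\beta_1,\dots,\beta_k,\gamma_1)\ \wedge\ \bigwedge_{j\in[k]}\big(\gamma_j=\gamma_1\wedge\chi_\sigma(\beta_j,\gamma_1)\big).
\]
There are finitely many such formulas, so the next lemma completes the proof of Lemma~\ref{lem:unbounded}.

\begin{lemma}
$\Phi$ is unbounded over $\R$ iff some $\Theta_{m,\sigma}$ is unbounded over $\Gamma$.
\end{lemma}
\begin{proof}
Take a $\Theta_{m,\sigma}$-sequence of length $n\ge k$. Since $k\ge2$, all its members have the same component $\gamma$. By $\eta_\sigma$, there is a matrix $g$ over $\K$ with $\mathrm{sign}\,c(g)=\sigma$ and $\mg{c(g)}=\gamma$. By $\chi_\sigma$, there are positive $b_i$ and points $a_i\in\K^d$ with $\mg{b_i}=\beta_i$ and $gb_i=\mu(a_i)$. By $\delta_\sigma$ and~\eqref{eq:expand}, the $a_i$ form a $\Phi$-sequence. By elementarity, there is one of length $n$ over $\R$.

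Conversely, let $\Phi$ be unbounded, and fix $n\ge k+2$ and $q>1$. Start from a sufficiently long $\Phi$-sequence $(a_i)$. By Ramsey's theorem we may assume that, for each $j\le N$, either all or none of the $j$-element subfamilies of $(\mu(a_i))$ are linearly independent. The vectors $\mu(a_i)$ are nonzero, so they then span a space of some dimension $m\ge1$ in which any $m$ of them are independent. By P\'or's theorem, after passing to a subsequence, $\mu(a_i)=gb_i$ for a real matrix $g$ and positive vectors $b_i$ with the stated growth property. If $m=1$, all $\mu(a_i)$ are equal, and we simply take $b_i=1$.

For each pair of distinct nonzero terms of a sum~\eqref{eq:expand}, color the increasing $k$-tuples of indices by whether the absolute value of the ratio of the two terms lies in $[1/q,q]$. Pass to a subsequence of length $n$ on which all these colorings are constant. The multi-indices of the two terms differ in some place $j$. Moving the $j$-th index two steps, which is possible since $n\ge k+2$, multiplies or divides the ratio by more than $q^2$. Hence the ratio never lies in $[1/q,q]$.

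Keep $n$ fixed and let $q$ grow. Some $m$ occurs for arbitrarily large $q$. By saturation, there are $g$, positive $b_1,\dots,b_n$, and a $\Phi$-sequence $a_1,\dots,a_n$ over $\K$ with $\mu(a_i)=gb_i$, such that on every increasing tuple the nonzero terms of each sum~\eqref{eq:expand} have different magnitudes. For $\sigma=\mathrm{sign}\,c(g)$, the pairs $(\mg{b_i},\mg{c(g)})$ form a $\Theta_{m,\sigma}$-sequence of length $n$. One pair $(m,\sigma)$ occurs for infinitely many $n$, and its formula is unbounded.
\end{proof}

\end{document}
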